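\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\aT}{\mathsf T}
\newcommand{\aC}{\mathsf C}
\newcommand{\aO}{\mathsf O}

\title{How Much Attribution Does the Flywheel Need?\\
Limits of Pooled Flow Counts in Sharing Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Li, Wang and Si estimate the global treatment effect of a sharing
feature from a few pooled counts of attributed views. With $n$ users and a
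homogeneous resharing rate, their error is of order $n^{-1/2}$. We determine
how much attribution information pooled counts must contain when homogeneity
is dropped. In their subcritical Hawkes model with Bernoulli assignment, we
let each view carry one of $S$ tags, rewritten at every share, and we release
only the pooled table of transitions between tags and arms. Their estimator
uses two tags. If treatment changes each sharing strength by a fraction at
most $\delta=n^{-\beta}$, with $0<\beta<1/2$, then $\Theta(\log\log n)$ tags
are necessary and sufficient for worst-case error $O(n^{-1/2})$. The optimal
tag therefore has $\log_2\log\log n+O(1)$ bits. Randomization matters: without
a holdout group, every tag that is a deterministic function of the arms along
the sharing chain leaves an error of order $\delta$, as does reporting zero.
For unrestricted treatment effects, the best large-sample error with $S$ tags
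is $\{c(1-\pi_*)/(1-c^2\pi_*)\}^S$ up to factors polynomial in $S$, where $c$
bounds the branching rate and $\pi_*$ is the smaller of the treatment and
control probabilities.
\end{abstract}

\section{Introduction}

A feature that encourages sharing creates views, and those views create
further shares. In an A/B test this flywheel crosses the boundary between
arms, so a comparison of the arms misstates the effect of a launch. Cheng, Li,
Wang and Si~\cite{cheng} correct for it with a flow-balance estimator. For
each arm, they count the views generated from discovered content, the views
generated from shared content, and the shared views received. The only thing a
view has to remember about its past is one bit: whether it came from discovery
or from a share.

This economy is useful. Pooled counts can be computed without reconstructing
cascades, and they can be collected without storing who forwarded what to
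whom. However, the consistency theorem in~\cite{cheng} assumes that within an
arm all users reshare all contents at the same rate. The authors argue from
simulations and field results that the estimator is nearly unbiased well
beyond this assumption.

We ask how far such an approach can be taken. We allow any tag in place of the
origin bit, any rule for updating it at a share, and any function of the
resulting pooled counts. Let $\delta$, the \emph{lift}, bound the relative
change that treatment makes to a sharing strength. We keep the bounded-traffic
conditions of~\cite{cheng}, drop homogeneity, and obtain the following.

\textbf{1. A lower bound for every tag scheme.} For any fixed number of tags,
the worst-case error exceeds $n^{-1/2}$ by a positive power of $\delta\sqrt n$,
up to a constant. With deterministic tags it is of order $\delta$. When there
is no holdout group, the latter remains true even if the tag records the whole
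sequence of arms along the chain.

\textbf{2. A matching construction.} If $\delta\sqrt n\to\infty$ and $\delta$
is polynomially small, then $\Theta(\log\log(\delta\sqrt n))$ tags are
necessary and sufficient for error $O(n^{-1/2})$. This determines the tag
length up to an additive constant number of bits. The estimator is linear in
the counts, does not use the network, and allows users to reappear in a chain.

\textbf{3. The exact exponential rate for unrestricted lifts.} With $S$ tags
the worst-case error has a floor that no sample size removes. We find its
exact rate of decay in $S$.

The lower bounds concern pooled counts. They do not apply to an analyst who
uses event-level or per-user logs. We have not optimized constants, and those
in the construction are large.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model}
defines tag schemes. Sections~\ref{sec:lower}, \ref{sec:upper}
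and~\ref{sec:large} give the three results in turn. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Literature Review}
\label{sec:lit}

\textbf{Sharing Experiments.} Jeunen~\cite{jeunen} proposed a geometric
correction for sharing chains with a constant continuation probability.
Cheng et al.~\cite{cheng} work in a Hawkes network, and prove consistency
under homogeneity and a central limit theorem for A/A tests. Neither paper
gives a lower bound.

\noindent\textbf{Interference with Full Histories.} Farias et
al.~\cite{farias} reduce interference bias by a Taylor expansion in the size
of the intervention, and Peng, Ye and Zheng~\cite{peng} carry this idea to
networks. The weight that our tag approximates is such an expansion, in the
form of the low-order weight of Cortez-Rodriguez, Eichhorn and
Yu~\cite{snipe}. Hu and Wager~\cite{huwager} prove minimax bounds for
partially observed dynamics, and Kandiros, Harshaw and
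S\"avje~\cite{kandiros} for network experiments. These works do not limit
what is recorded about past assignments.

\noindent\textbf{Inference from Short Labels.} The closest information
structure we know is that of~\cite{alphabet}, which compares targeting
policies from pooled counts of short labels and outcomes and proves lower
bounds on what the labels must retain. In our problem one fixed rule rewrites
the label at every step of a branching cascade, and cascades share users whose
assignments persist. Finite-memory inference goes back to Hellman and
Cover~\cite{hellman}; see the survey~\cite{berg}. Leighton and
Rivest~\cite{leighton} used the Markov chain tree theorem for a finite-memory
lower bound, and our use of spanning forests is in that spirit.

\noindent\textbf{Probabilistic Counting.} Approximate
counters~\cite{morris,nelson} estimate one large count with small relative
error. We need to estimate the average of many small counts with very small
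bias and bounded variance. Our tag borrows the register format of
UltraLogLog~\cite{ertl}, a maximum together with a window of bits, and the
inverse-probability updates of Cohen~\cite{cohen} and Ting~\cite{ting}. We
combine these with doubly exponential levels and with rounding of each running
estimate to a single sign.

\section{A Framework of Tagged Sharing}
\label{sec:model}

\subsection{Sharing Cascades and the Global Treatment Effect}

We use the model of~\cite{cheng} in its cluster form~\cite{hawkes}. Each of
$n$ users is independently assigned an arm $A_i\in\{\aT,\aC,\aO\}$
(treatment, control, holdout), with probabilities $\pi_\aT,\pi_\aC>0$ and
$\pi_\aO\ge0$. The holdout arm is omitted if $\pi_\aO=0$. Put
$\pi=\pi_\aT+\pi_\aC$ and $\pi_*=\min\{\pi_\aT,\pi_\aC\}$.

User $i$ discovers content $k$ a Poisson$(w_{ik})$ number of times. A view has
origin $o=d$ if it is a discovery and $o=s$ if it is share-induced. A view of
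$k$ by $i$ with origin $o$ has Poisson$(d^{o,A_i}_{ijk})$ children at each user
$j\ne i$, and all these draws are independent. A discovery and its descendants
form a \emph{cascade}. The discovery is generation $0$. Let $\mathrm{IS}^a$ be
the expected number of share-induced views per user when everyone is in arm
$a$. The target is $\GTE=\mathrm{IS}^\aT-\mathrm{IS}^\aC$.

Fix $B>0$, $0<c<1$ and $0<\underline c\le Bc/3$.

\begin{assumption}[Bounded traffic and lift $\delta$]\label{as}
There are numbers $d^{o,*}_{ijk}$ such that
\begin{enumerate}
\item $\max_i\sum_k w_{ik}\le B$ and
$\max_j\sum_{i,k}w_{ik}d^{d,*}_{ijk}\le B$;
\item $\max_{i,k}\sum_j\max\{d^{d,*}_{ijk},d^{s,*}_{ijk}\}\le c$ and
$\max_j\sum_i\max_k d^{s,*}_{ijk}\le c$;
\item $n^{-1}\sum_{i,j,k}w_{ik}d^{d,a}_{ijk}\ge\underline c$ for every arm $a$;
\item $(1-\delta)d^{o,*}_{ijk}\le d^{o,a}_{ijk}\le d^{o,*}_{ijk}$ for all
indices and arms.
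\end{enumerate}
\end{assumption}

Conditions (1)--(3) are those of~\cite[Assumption 1]{cheng}, with the upper
bounds placed on a common envelope of the arms. In (4) we take
$0\le\delta\le1$, and $\delta=1$ leaves the lift unrestricted. The number of
contents is arbitrary. Summing over generations gives
$|\GTE|\le B\delta\sum_\ell \ell c^\ell$, so reporting zero has error
$O(\delta)$. Throughout, $C$ denotes a constant that depends only on $B$, $c$
and the arm probabilities, and may change from line to line. A subscript
indicates further dependence.

\subsection{Tag Schemes and Flow Tables}

A \emph{tag scheme} has a set of $S$ tags, a distribution of marks, and an
update rule $\Phi$. Each user receives a persistent \emph{mark} $H_i$, such as
a hash of her identifier. Marks are i.i.d.\ and independent of the arms and
the sharing process. The \emph{label} of a view is the pair consisting of its
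tag and its viewer's arm. A view by user $j$ whose parent has label $y$ draws
its tag, with fresh randomness, from
\[
\Phi(\,\cdot\mid y,A_j,H_j),
\]
where $y=\varnothing$ for a discovery. The scheme may depend on $n$, $\delta$
and the constants above, but not on the network. It is \emph{deterministic} if
the new tag is a function of $(y,A_j)$ alone.

The \emph{flow table} $N(y,y')$ counts share-induced views that have label
$y'$ and whose parent has label $y$. An estimator is any function of the flow
table, the arms and the marks. Define $R_n(S,\delta)$ as the infimum of all
$r$ for which some scheme with at most $S$ tags and some estimator satisfy
\begin{equation}\label{eq:risk}
\PP\bigl(|\widehat\GTE-\GTE|>r\bigr)\le\tfrac14
\quad\text{on every network satisfying Assumption~\ref{as}.}
\end{equation}
Define $R_n^{\det}(S,\delta)$ in the same way with deterministic schemes.

The estimator of~\cite{cheng} uses the deterministic tag $o\in\{d,s\}$. With
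$n_a$ users in arm $a$, it estimates $\mathrm{IS}^a$ by
\[
\frac{n_a^{-1}\sum_{y'}N((d,a),y')}{1-\widehat q^{\,a}},
\qquad
\widehat q^{\,a}=\frac{\sum_{y'}N((s,a),y')}{\sum_{y}N(y,(s,a))}.
\]
Under homogeneity, the proof of their Theorem 1 gives error
$O_P(n^{-1/2})$. Their difference-in-means benchmarks, with and without
first-order resharing, also use deterministic schemes with at most four tags.

\section{Lower Bounds for Pooled Flow Counts}
\label{sec:lower}

Put $q=c/3$ and $(\zeta_\aT,\zeta_\aC,\zeta_\aO)=(\pi_\aC,-\pi_\aT,0)$. To
\emph{lift} an edge of strength $q$ is to give it strength
$q(1+\delta\zeta_a)$ in arm $a$. This respects condition (4) and keeps the
average strength equal to $q$.

A small example shows the difficulty. Split the users into chains of three.
The first user discovers at rate $B$, the first edge has strength $c$, and the
second edge is lifted. Then $\GTE=Bcq\pi\delta/3$, while
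$\widehat q^{\,a}\to q(1+\delta\zeta_a)/(1+q)$. The flow-balance estimator
converges to $(1+q+O(\delta))\GTE$. Its relative bias does not vanish with the
lift.

\subsection{Reduction to Linear Estimators}

A \emph{gadget} of depth $L$ is a one-content network on at most $L+1$ users
that satisfies conditions (2) and (4), has a single discoverer, and has no
views beyond generation $L$. Fix a tag scheme and a finite family $\mathcal R$
of gadgets. For $r\in\mathcal R$, let $m_r$ be the expected flow table of one
cascade, averaged over arms and marks. Let $\tau_r$ be the expected size of
that cascade under global treatment minus its expected size under global
control. Write $m=\sum_r m_r$. For a function $v$ on the cells $e=(y,y')$, put
$\|v\|^2=\sum_e m(e)v(e)^2$.

\begin{proposition}[Linear estimators suffice]\label{prop:reduction}
If $n\ge2|\mathcal R|(L+1)$, then any error level for which~\eqref{eq:risk}
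holds under this scheme is at least
\[
\frac{1}{C|\mathcal R|L^4S^2}\,\inf_v\mathcal E(v),
\qquad
\mathcal E(v):=\max_{r\in\mathcal R}|\tau_r-\langle v,m_r\rangle|
+\frac{\|v\|}{\sqrt n}.
\]
It is enough to require~\eqref{eq:risk} on one-content networks with no views
beyond generation $L$.
\end{proposition}

The proof uses a modulus of continuity, as in Donoho and Liu~\cite{donoho}.
Its main step compares the laws of two flow tables uniformly over schemes,
including schemes with extremely rare tags.

\subsection{No Fixed Number of Tags Is Enough}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $C$ such that, for all $S\ge1$, $n\ge CS^3$ and
$n^{-1/2}\le\delta\le1$,
\[
R_n(S,\delta)\ge C^{-S}\,n^{-1/2}\,(\delta\sqrt n)^{125^{-S}},
\qquad
R_n^{\det}(S,\delta)\ge C^{-S}\delta .
\]
If $\pi_\aO=0$, then $R_n^{\det}(S,\delta)\ge\delta/C$ for all $S\ge1$,
$n\ge C$ and $0\le\delta\le1$.
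\end{theorem}

The first two bounds come from forgetting. To avoid a bias of order $\delta$,
each sender's arm must influence the weight of all later views by the same
amount. A finite Markov chain that has settled cannot both respond to a new
arm and retain that response indefinitely. It can postpone settling by using
rare transitions, but these carry a cost in variance.

The last bound comes from content being shared back. A user who appears twice
in a chain looks, to first order, like two users in the same arm. Marks let a
scheme distinguish these cases.

\section{A Matching Estimator}
\label{sec:upper}

\subsection{The Tag Scheme}

Fix an order $p\ge1$ and a number of levels $J\ge1$. Set
\[
b=(2p+1)^2,\qquad \alpha=(2p+1)^{1/b},\qquad
\varepsilon_j=\exp(-\alpha^j),\qquad
\omega_j=\frac{\varepsilon_j}{1+\sum_{i\ge1}\varepsilon_i}.
\]
A mark equals $j$ with probability $\omega_j$ for $1\le j\le J$, and equals
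$0$ otherwise. A mark $h\ge1$ \emph{covers} level $h$ and all positive levels
at most $h-2b$. The mark $0$ covers nothing. The tag stores the set
$\mathcal K$ of levels covered by the viewers on its ancestral line. Let $U$
be the largest $u\in\{0,\dots,J\}$ with $\{1,\dots,u\}\subseteq\mathcal K$,
and put
\[
V_u=1+\sum_{j=1}^u\frac1{\pi_*\omega_j},\qquad
\xi_i^a=\frac{\mathbf 1\{A_i=a\}}{\pi_a}-1 .
\]
The tag also stores registers $X^a_j\in\{-V_U^j,V_U^j\}$ for $1\le j\le p$ and
$a\in\{\aT,\aC\}$. We set $X_0^a=1$.

A viewer $i$ updates the incoming tag as follows. A discovery starts from
$\mathcal K=\varnothing$ and $X_j^a=0$ for $j\ge1$.
\begin{enumerate}
\item Set $W=\mathbf 1\{H_i=U+1\}/\omega_{U+1}$. In particular, $W=0$ if $U=J$.
\item Compute $\widetilde X^a_j=X^a_j+W\xi_i^aX^a_{j-1}$ for all $j\ge1$ and $a$.
\item Add the levels covered by $H_i$ to $\mathcal K$, and let $U'$ be the new
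value of $U$.
\item Round each $\widetilde X_j^a$ at random to $\pm V_{U'}^j$, preserving
its mean.
\end{enumerate}
The rounding is always possible. This is clear when $W=0$. Otherwise
$U'\ge U+1$ and $|\widetilde X_j^a|\le V_U^{j-1}V_{U+1}\le V_{U'}^j$. The set
$\mathcal K$ is determined by its maximum and by which of the $2b-1$ levels
below the maximum it contains. Hence there are at most $(J+1)4^{b+p}$ tags.

The estimator weights each share-induced view by a function of its parent's
label:
\begin{equation}\label{eq:est}
\widehat\GTE=\frac1n\sum_{y,y'}g(y)N(y,y'),
\qquad g=\sum_{j=1}^p\bigl(X_j^\aT-X_j^\aC\bigr).
\end{equation}
A returning user has $W=0$, since her mark is zero or already covered. The
window keeps the variance bounded. A large $U$ requires either many high marks
or one much higher mark, and both are rare enough to offset the size of $V_U$.

\subsection{Accuracy and the Optimal Tag Length}

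\begin{theorem}[Doubly exponential accuracy]\label{thm:upper}
Under Assumption~\ref{as}, the estimator~\eqref{eq:est} satisfies
\[
\bigl\{\E(\widehat\GTE-\GTE)^2\bigr\}^{1/2}
\le C_p\bigl\{n^{-1/2}+\delta^{p+1}+\delta\exp(-\alpha^J)\bigr\}.
\]
\end{theorem}

\begin{corollary}[Optimal number of tags]\label{cor}
Fix $\beta>0$ and a constant $K\ge C_\beta$. Suppose $\delta\le n^{-\beta}$
and $\delta\sqrt n\to\infty$. The least $S$ with
$R_n(S,\delta)\le K/\sqrt n$ is
\[
S^*=\Theta\bigl(\log\log(\delta\sqrt n)\bigr),
\]
with implied constants that may also depend on $\beta$ and $K$. Deterministic
schemes need at least a constant multiple of $\log(\delta\sqrt n)$ tags. If
$\pi_\aO=0$, then for large $n$ no deterministic scheme attains this error.
\end{corollary}

\section{Extension to Unrestricted Lifts}
\label{sec:large}

When the lift does not shrink, the number of tags limits accuracy even in an
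arbitrarily large experiment.

\begin{theorem}[The error floor]\label{thm:floor}
Let $\rho=c(1-\pi_*)/(1-c^2\pi_*)$. For every $S\ge2$,
\[
\frac{\rho^S}{CS^8}\le\liminf_{n\to\infty}R_n(S,1)
\le\limsup_{n\to\infty}R_n(S,1)\le CS\rho^S .
\]
\end{theorem}

Thus a large-sample error of $\varepsilon$ takes
$(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$ tags as $\varepsilon\to0$. Since
$\rho<c$, this is better than the error of order $c^S$ that one would get by
measuring the first $S$ generations exactly and ignoring the rest. The scheme
that attains the rate is simple. Its tag is the largest mark on the ancestral
line, and it becomes a dead symbol once two different arms have occurred. The
number $\rho$ is the pseudo-hyperbolic distance between $c$ and $c\pi_*$ in
the unit disc. It enters through the Blaschke products of classical rational
approximation~\cite{walsh}.

\appendix
\section{Proofs}
\label{sec:proofs}

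Let $\mathcal G$ be generated by all arms and marks. Given $\mathcal G$, the
tagged cascades form a Poisson process. For a view $x$, let
$\mathrm{size}(x)$ be the size of its cascade. If $\psi(x)\ge0$ depends only
on the content, users and tags on the ancestral line of $x$, then
\begin{equation}\label{eq:spine}
\E\Bigl[\sum_{x\text{ in generation }\ell}\psi(x)\,\mathrm{size}(x)
\Bigm|\mathcal G\Bigr]
\le\frac{\ell+1}{1-c}\,
\E\Bigl[\sum_{x\text{ in generation }\ell}\psi(x)\Bigm|\mathcal G\Bigr].
\end{equation}
Indeed, by the Mecke formula~\cite[Theorem 4.1]{last}, selecting one point of
a Poisson process leaves the law of the other points unchanged. So each of the
$\ell+1$ views on the line has an ordinary progeny off the line. Its mean
size, counting the view itself, is at most $1/(1-c)$.

\subsection{The Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We build two networks that weight the gadgets differently, show that the law
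of the flow table is smooth in each cell, and use this to bound the distance
between the two laws. Cells with $m(e)=0$ receive nothing from the gadgets and
are omitted. Let
\[
\Theta=\Bigl\{\theta\in\mathbb R^{\mathcal R}:\ \|\theta\|_1\le1,\
\sum_e\frac{(\sum_r\theta_rm_r(e))^2}{m(e)}\le\frac1n\Bigr\}.
\]
By Cauchy--Schwarz and the minimax theorem,
\begin{equation}\label{eq:dual}
\max_{\theta\in\Theta}\langle\theta,\tau\rangle
=\max_{\|\theta\|_1\le1}\inf_v
\Bigl\{\sum_r\theta_r(\tau_r-\langle v,m_r\rangle)
+\frac{\|v\|}{\sqrt n}\Bigr\}
=\inf_v\mathcal E(v).
\end{equation}
Let $\theta$ be $\kappa$ times a maximizer, where $0<\kappa\le1/2$ is chosen
below.

\emph{The two networks.} Take $n_0=\lfloor n/(2|\mathcal R|(L+1))\rfloor$
disjoint copies of each gadget, and put $\lambda=Bn_0/2$. For $z\in[-1,1]$,
give the discoverer in each copy of gadget $r$ the rate $B(1+z\theta_r)/2$.
At least $n/2$ users remain. Arrange them in a directed cycle with discovery
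rate $B$ and with $d^d=c$, $d^s=0$ in every arm. Assumption~\ref{as} holds for
all $z$, and the effects at $z=\pm1$ differ by
$2(\lambda/n)\langle\theta,\tau\rangle$. Given $\mathcal G$, the cycle adds an
independent table whose law does not depend on $z$. This cannot increase total
variation distance, so we ignore it.

Given $\mathcal G$, let $\nu_r$ be the law of the table of one cascade in a
uniformly chosen copy of gadget $r$. The flow table has the compound Poisson
law $P_z$ with intensity $\lambda\sum_r(1+z\theta_r)\nu_r$. Let
$\widehat m_r$ be the mean of $\nu_r$, and let $\widehat m=\sum_r\widehat m_r$.
Each $\widehat m_r(e)$ is an average of $n_0$ i.i.d.\ variables in $[0,L]$.
The averages for different $r$ are independent, and
\begin{equation}\label{eq:mhat}
\E\widehat m_r(e)=m_r(e),\qquad
\Var\widehat m_r(e)\le CL\,m_r(e)/\lambda .
\end{equation}

\emph{Smoothness.} Let $Q$ be compound Poisson with intensity
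$(\lambda/4)\sum_r\nu_r$. Write $\iota_x$ for the point mass at a table $x$,
and identify a cell $e$ with the table that has a single $1$ in that cell. Put
$\nabla_e=\iota_e-\iota_0$ and $s_e=\|\nabla_e*Q\|_1$. We claim that
\begin{equation}\label{eq:smooth}
s_e^2\le CL^2\min\Bigl\{1,\frac1{\lambda\widehat m(e)}\Bigr\},
\qquad
\E s_e^2\le\frac{CL^3}{\lambda m(e)} .
\end{equation}
We use twice the following consequence of Chebyshev's inequality, valid for
$X\ge0$ with positive mean:
\begin{equation}\label{eq:cheb}
\E\min\{1,1/X\}\le 2/\E X+4\Var X/(\E X)^2 .
\end{equation}

Work given $\mathcal G$, with the cascades that generate $Q$. Since
$s_e\le2$, we may assume $\widehat m(e)>0$. Some generation $\ell$ contributes
at least $\lambda\widehat m(e)/(4L)$ to cell $e$ in expectation. Given the
earlier generations, the number of childless generation-$\ell$ views in cell
$e$ is Poisson, with mean $\Gamma$ say. By thinning, it is conditionally
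independent of all other views. A view is childless with probability at least
$1/3$, so $\E\Gamma\ge\lambda\widehat m(e)/(12L)$. Also, $\Gamma$ is a sum of
numbers in $[0,1]$, one for each view of generation $\ell-1$. The variance of
a sum over a Poisson process is the expected sum of squares. Applying this to
the process of cascades and using~\eqref{eq:spine} gives
$\Var\Gamma\le CL\,\E\Gamma$.

The $\ell^1$ distance between Poisson$(\Gamma)$ and its unit shift is twice
its largest atom, hence at most $2\min\{1,\Gamma^{-1/2}\}$. Therefore
$s_e^2\le4\E\min\{1,1/\Gamma\}$, and~\eqref{eq:cheb} gives the first part
of~\eqref{eq:smooth}. The second part follows by averaging over $\mathcal G$
with~\eqref{eq:mhat} and~\eqref{eq:cheb}.

\emph{Comparing the laws.} We expand convolutions, in the manner of
Le Cam~\cite{lecam}. We have
$\partial_zP_z=\lambda\sum_r\theta_r(\nu_r-\iota_0)*P_z$. Since
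$1+z\theta_r\ge1/2$, the law $P_z$ is the convolution of $Q*Q$ with a
probability measure. For a table $x=e_1+\dots+e_h$, telescoping twice gives
\[
\iota_x-\iota_0=\sum_i\nabla_{e_i}
+\sum_{j<i}\iota_{e_1+\dots+e_{j-1}}*\nabla_{e_j}*\nabla_{e_i}.
\]
Shifts preserve the $\ell^1$ norm. Hence
\[
\|\partial_zP_z\|_1\le
\lambda\sum_e\Bigl|\sum_r\theta_r\widehat m_r(e)\Bigr|s_e
+\kappa\lambda\sum_r\int\Bigl(\sum_ex_es_e\Bigr)^2\nu_r(dx).
\]
There are at most $9S^2$ cells. In the second term,
$(\sum_ex_es_e)^2\le\|x\|_1\sum_ex_es_e^2$, and
$\int\|x\|_1x_e\,\nu_r(dx)\le CL\widehat m_r(e)$ by~\eqref{eq:spine}.
By~\eqref{eq:smooth}, that term is at most $C\kappa L^3S^2$.
By Cauchy--Schwarz, \eqref{eq:mhat} and~\eqref{eq:smooth}, the first term has
expectation at most
\[
CL^{3/2}\sum_e\Bigl\{\sqrt{\frac{\lambda}{m(e)}}\,
\Bigl|\sum_r\theta_rm_r(e)\Bigr|+\kappa\sqrt L\Bigr\}
\le C\kappa L^2S^2,
\]
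because $\theta\in\kappa\Theta$ and $\lambda\le Bn$.

Integrate over $z$ and choose $\kappa=1/(CL^3S^2)$. The joint laws of the
arms, marks and flow table at $z=\pm1$ are then within total variation
distance $1/4$. Two disjoint events cannot have probability $3/4$ each, one
under each law. So the error level in~\eqref{eq:risk} is at least
$(\lambda/n)\langle\theta,\tau\rangle$. Since
$\lambda/n\ge1/(C|\mathcal R|L)$, the claim follows from~\eqref{eq:dual}.
\end{proof}

The next lemma makes precise the cost of not forgetting.

\begin{lemma}\label{lem:core}
Let $P$ be a stochastic matrix on $Y$ states and $\mu$ a probability row
vector. Let $D$ have zero row sums, with $|D|\le P$ entrywise. Suppose that a
function $g$ and a number $\Lambda\ge1$ satisfy
\[
|\mu P^iDP^jg-1|\le\epsilon\quad(0\le i,j<Y),\qquad
\mu P^u(g^2)\le\Lambda^2\quad(0\le u<2Y).
\]
Then $\epsilon\ge(5\cdot4^Y\Lambda)^{-2\cdot5^{Y-1}}$. If every nonzero entry
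of $P$ is at least $p_0$, then also $\epsilon\ge(p_0/4)^{2Y}$.
\end{lemma}

\begin{proof}
Put $\mathcal L=I-P$ and write
\[
\det(zI+\mathcal L)=\sum_{k=0}^Y\sigma_kz^{Y-k},\qquad
\operatorname{adj}(zI+\mathcal L)=\sum_{k=0}^{Y-1}Q_kz^{Y-1-k},\qquad Q_Y=0.
\]
We use the matrix-forest theorem~\cite{forest}. It states that each $Q_k$ is
entrywise nonnegative, and that $\sigma_k$ is the total weight of the acyclic
sets of $k$ arcs with at most one arc leaving each state. The weight of a set
is the product of the corresponding entries of $P$. In particular
$\sigma_0=1$, $\sigma_Y=0$ and $0\le\sigma_k\le\binom Yk$. Comparing
coefficients in the adjugate identity gives
\[
\mathcal LQ_k=\sigma_{k+1}I-Q_{k+1},\qquad
Q_k=\sum_{i=0}^k\sigma_{k-i}(-\mathcal L)^i .
\]
So the rows of $Q_k$ sum to $\sigma_k$.

Fix $k$ with $\sigma_k>0$, and let $\eta=\sigma_{k+1}/\sigma_k$. The matrix
$\Pi=Q_k/\sigma_k$ is stochastic. It is a polynomial in $P$ of degree less
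than $Y$. The coefficients of this polynomial sum to $1$, and their absolute
values sum to at most $M_k:=4^Y/\sigma_k$. The absolute row sums of
$\mathcal L\Pi=\Pi\mathcal L$ are at most $2\eta$.

Let $h$ be $g$ clipped to $[-G,G]$. Since $|g-h|\le g^2/G$, we have
$|\mu P^iDP^j(g-h)|\le\Lambda^2/G$ for $i,j<Y$. Hence
\[
|\mu\Pi D\Pi h-1|\le M_k^2(\epsilon+\Lambda^2/G).
\]
On the other hand, put $\nu=\mu\Pi$ and $f=\Pi h$. Because $D$ has zero row
sums and $|D|\le P$,
\[
|\nu Df|^2\le\sum_{y,y'}\nu(y)P(y,y')\{f(y')-f(y)\}^2
=-\nu\mathcal L(f^2)+2\nu(f\cdot\mathcal Lf)\le6\eta G^2 .
\]
Together these give, for every $G>0$,
\begin{equation}\label{eq:key}
1\le M_k^2(\epsilon+\Lambda^2/G)+G\sqrt{6\eta}.
\end{equation}

Suppose $\epsilon M_k^2\le1/4$. Taking $G=4M_k^2\Lambda^2$ yields
$\eta\ge1/(384M_k^4\Lambda^4)$. Thus $\sigma_{k+1}>0$ and
$5\Lambda M_{k+1}\le(5\Lambda M_k)^5$. Start from $M_0=4^Y$ and iterate.
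Since $\sigma_Y=0$, there is a first $k\le Y-1$ with $\epsilon M_k^2>1/4$. For
this $k$,
\[
\epsilon\ge(5\Lambda M_k)^{-2}\ge(5\cdot4^Y\Lambda)^{-2\cdot5^{Y-1}}.
\]
For the last claim, take the largest $k$ with $\sigma_k>0$. Then $\eta=0$ and
$\sigma_k\ge p_0^Y$. Let $G\to\infty$ in~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The first two bounds.} Let $Y\le3S$ be the number of labels, and put
$L=2Y$. Along a chain of distinct users, the labels $y_0,y_1,\dots$ form a
Markov chain with some initial law $\mu$ and transition matrix
\[
P(y,(s,a))=\pi_a\,\E\,\Phi(s\mid y,a,H).
\]
Put $D(y,(s,a))=\zeta_aP(y,(s,a))$. Then $|D|\le P$, and the rows of $D$ sum
to $\sum_a\pi_a\zeta_a=0$.

For $1\le\ell\le L$ and $0\le t<L$, let gadget $(\ell,t)$ be the chain
$0\to1\to\dots\to\ell$ with all strengths $q$, except that the edge leaving
user $t$ is lifted if $1\le t<\ell$. Fix $v$ and put
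$g(y)=\pi^{-1}\sum_{y'}P(y,y')v(y,y')$. For $1\le t<\ell$, the combination
\[
(\ell,t)-(\ell-1,t)-(\ell,0)+(\ell-1,0)
\]
isolates the effect of the lift on generation $\ell$. Applied to $\tau_r$, it
gives $\pi\delta q^\ell$. Applied to $\langle v,m_r\rangle$, it gives
$\pi\delta q^\ell\,\mu P^{t-1}DP^{\ell-1-t}g$. Gadget $(L,0)$ and Jensen's
inequality give $\mu P^u(g^2)\le\|v\|^2/(\pi^2q^L)$ for $u<L$. So, with
$X=4\sqrt n\,\mathcal E(v)/(\pi q^L)$ and $h=\delta\sqrt n\ge1$,
\[
|\mu P^iDP^jg-1|\le X/h\quad(i,j<Y),\qquad
\mu P^u(g^2)\le X^2\quad(u<2Y).
\]
In particular $1\le X/h+|\mu Dg|\le2X$. Lemma~\ref{lem:core} therefore
applies with $\Lambda=2X$ and $\epsilon=X/h$. It gives
\[
h\le(10\cdot4^YX)^{2\cdot5^{Y-1}+1}\le(10\cdot4^YX)^{125^S}.
\]
Hence $\mathcal E(v)\ge C^{-S}n^{-1/2}h^{125^{-S}}$. For a deterministic
scheme, every nonzero entry of $P$ is an arm probability. The lemma then gives
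$X/h\ge C^{-S}$, so $\mathcal E(v)\ge C^{-S}\delta$. Both bounds now follow
from Proposition~\ref{prop:reduction}.

\emph{No holdout.} We use gadgets of depth $3$. On networks with no views
beyond generation $3$, the table of any deterministic scheme is a function of
the table of the scheme that records the whole word of arms. This scheme needs
a bounded number of tags there, so it suffices to treat it.

Let $\mathsf G$ be the chain $0\to1\to2\to3$ with strengths $q$. Let
$\mathsf R$ be the return gadget $i\to j\to i\to l$, whose only nonzero
strengths are $d^d_{ij}=d^s_{ji}=d^s_{il}=q$. Number the three steps $0,1,2$,
and let a subscript $t$ indicate that step $t$ is lifted. Square brackets
denote a gadget minus the same gadget with its last step deleted, which
isolates generation $3$.

The word $(a_0,a_1,a_2,a_3)$ has the product law in $\mathsf G$. In
$\mathsf R$ it has density
$\psi=1+\zeta_{a_0}\zeta_{a_2}/(\pi_\aT\pi_\aC)$ with respect to that law.
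Checking the four values of $(a_0,a_2)$ gives
\[
\zeta_{a_2}\psi=\zeta_{a_0}+\zeta_{a_2}+(\pi_\aC-\pi_\aT)(\psi-1).
\]
Consequently the combination
\[
([\mathsf R_2]-[\mathsf R])-([\mathsf G_0]-[\mathsf G])
-([\mathsf G_2]-[\mathsf G])
-\delta(\pi_\aC-\pi_\aT)([\mathsf R]-[\mathsf G])
\]
has expected flow table zero. Its value on $\tau$ is
$\delta q^3(1-1-1)=-\delta q^3$. It involves ten gadgets with bounded
coefficients, so $\mathcal E(v)\ge\delta/C$ for every $v$.
Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\subsection{The Upper Bound}

A \emph{path} $\gamma=(k;i_0,\dots,i_\ell)$ has length $|\gamma|=\ell\ge1$ and
senders $i_0,\dots,i_{\ell-1}$, which need not be distinct. Given
$\mathcal G$, the expected number of views with this ancestry is
\[
F_\gamma(A)=w_{i_0k}\,d^{d,A_{i_0}}_{i_0i_1k}
\prod_{t=1}^{\ell-1}d^{s,A_{i_t}}_{i_ti_{t+1}k}.
\]
Write $F_\gamma(a)$ for its value when everyone is in arm $a$, and
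$F^*_\gamma$ for its value under the envelope. By conditions (1)--(2) and
induction, the envelope mass that arrives at a given user in generation
$t\ge1$, summed over contents, is at most $Bc^{t-1}$. Each further step
multiplies total mass by at most $c$. Hence, for every user $i$,
\begin{equation}\label{eq:mass}
\sum_{|\gamma|=\ell}F^*_\gamma\le nBc^\ell,\qquad
\sum_{|\gamma|=\ell,\ i\text{ a sender}}F^*_\gamma\le\ell Bc^{\ell-1}.
\end{equation}
For a function $g$ of labels, let $g_\gamma$ be its value at the label
obtained by running the scheme through the senders of $\gamma$.

\begin{lemma}\label{lem:var}
If $\E[g_\gamma^2\mid A]\le\Lambda^2|\gamma|^b$ for all paths, then
$n^{-1}\sum_{y,y'}g(y)N(y,y')$ has mean
$n^{-1}\sum_\gamma\E[F_\gamma(A)g_\gamma]$ and variance at most
$C_b\Lambda^2/n$.
\end{lemma}

\begin{proof}
Given $\mathcal G$, the statistic is a sum over a Poisson process of cascades.
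Apply Cauchy--Schwarz within each cascade, and then~\eqref{eq:spine}. The
expected conditional variance is at most
\[
\frac1{n^2}\sum_\gamma F_\gamma^*\,\frac{|\gamma|+1}{1-c}\,
\Lambda^2|\gamma|^b .
\]
The conditional mean is $n^{-1}\sum_\gamma Z_\gamma$, where
$Z_\gamma=F_\gamma(A)\E[g_\gamma\mid\mathcal G]$. Each $Z_\gamma$ depends only
on the arms and marks of its senders, and
$\|Z_\gamma\|_2\le F^*_\gamma\Lambda|\gamma|^{b/2}$. Paths with no common
sender contribute no covariance. So the conditional mean has variance at most
\[
\frac1{n^2}\sum_i\Bigl(\sum_{\gamma:\ i\text{ a sender}}
F^*_\gamma\Lambda|\gamma|^{b/2}\Bigr)^2 .
\]
By~\eqref{eq:mass}, both displays are at most $C_b\Lambda^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the tail of $U$, which controls the variance, and then compare the
mean of the registers with a Taylor polynomial. Fix a path of length $\ell$,
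and run the scheme through its senders.

\emph{Variance.} We claim that the final value of $U$ satisfies
\begin{equation}\label{eq:tail}
\PP(U\ge u)\le C_p\ell^b\varepsilon_u^{2p+1},\qquad 0\le u\le J.
\end{equation}
For $u<b$ this is absorbed by $C_p$, so let $u\ge b$. Some sender has a mark
of at least $u+b$ with probability at most
$C_p\ell\varepsilon_{u+b}=C_p\ell\varepsilon_u^{2p+1}$. If no sender does,
then each of the levels $u-b+1,\dots,u$ can be covered only by a mark equal to
that level. This takes $b$ distinct senders and has probability at most
$(\ell\varepsilon_{u-b})^b=\ell^b\varepsilon_u^{2p+1}$. This
proves~\eqref{eq:tail}.

The variable $U$ depends only on marks, and $V_u\le C_p/\varepsilon_u$. Thus
\[
\E[g_\gamma^2\mid A]\le4p^2\,\E V_U^{2p}
\le C_p\ell^b\sum_{u\ge0}\varepsilon_u\le C_p\ell^b .
\]
By Lemma~\ref{lem:var}, the variance is at most $C_p/n$, uniformly in $J$.

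\emph{Mean of the registers.} Let $W_i$ be the value of $W$ at the first visit
of sender $i$. Later visits have $W=0$. The $W_i$ depend only on marks, and
rounding preserves means. Therefore
\[
\E[X_j^a\mid A]=\sum_{|I|=j}\beta_I\prod_{i\in I}\xi_i^a,
\qquad \beta_I=\E\prod_{i\in I}W_i,
\]
where $I$ ranges over sets of distinct senders. Given the earlier marks, $W_i$
has mean $1$ if the incoming $U$ is less than $J$, and is zero otherwise. If
$|I|\le p$ and $i$ is the member of $I$ whose first visit comes last, it
follows that
\[
0\le\beta_{I\setminus\{i\}}-\beta_I\le\omega_J^{-(p-1)}\,\PP(U=J).
\]
Since $\beta_\varnothing=1$, \eqref{eq:tail} gives
$|1-\beta_I|\le C_p\ell^b\varepsilon_J$ for $|I|\le p$.

\emph{Bias.} Group the factors of $F_\gamma$ by sender, so that
$F_\gamma(A)=F^*_\gamma\prod_if_i(A_i)$. If $i$ sends $n_i$ times, then
$(1-\delta)^{n_i}\le f_i\le1$. Fix $a\in\{\aT,\aC\}$ and put
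\[
\bar f_i=\E f_i(A_i),\qquad
\Delta_i=f_i(a)-\bar f_i=\E[\xi_i^af_i(A_i)].
\]
Then $\sum_i|\Delta_i|\le\ell\delta$. By independence of the arms,
\[
\E\Bigl[F_\gamma(A)\sum_{j=0}^pX_j^a\Bigr]
=F^*_\gamma\sum_{|I|\le p}\beta_I\prod_{i\in I}\Delta_i
\prod_{i\notin I}\bar f_i .
\]
Replacing each $\beta_I$ by $1$ changes the sum over $I$ by at most
$C_p\ell^{b+p}\delta\varepsilon_J$. The resulting sum is the degree-$p$ Taylor
polynomial at $0$ of $t\mapsto\prod_i(\bar f_i+t\Delta_i)$, evaluated at
$t=1$. For $0\le t\le1$ every factor lies in $[0,1]$, so the remainder is at
most $(\ell\delta)^{p+1}$. Since
$F^*_\gamma\prod_i(\bar f_i+\Delta_i)=F_\gamma(a)$, we obtain
\[
\Bigl|\E\Bigl[F_\gamma(A)\sum_{j=0}^pX_j^a\Bigr]-F_\gamma(a)\Bigr|
\le C_pF^*_\gamma\,\ell^{b+p}\,(\delta^{p+1}+\delta\varepsilon_J).
\]
Subtract the two arms, which cancels the terms with $j=0$. Then sum over
paths, using~\eqref{eq:mass} and
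$\mathrm{IS}^a=n^{-1}\sum_\gamma F_\gamma(a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $h=\delta\sqrt n$. Choose $p$ with $(p+1)\beta\ge1/2$, and let
$J=\lceil\log\log h/\log\alpha\rceil$. Theorem~\ref{thm:upper} and Markov's
inequality give~\eqref{eq:risk} with $r=6C_p/\sqrt n$. So
$S^*=O(\log\log h)$, and in particular $n\ge C(S^*)^3$ for large $n$.
Theorem~\ref{thm:lower} now gives
$\log h\le125^{S^*}(\log K+S^*\log C)$, so $S^*=\Omega(\log\log h)$.

A deterministic scheme that attains the error has either $n<CS^3$ or
$h\le KC^S$. In both cases $S=\Omega(\log h)$. If $\pi_\aO=0$, it would need
$h\le KC$, which fails for large $n$.
\end{proof}

\subsection{The Error Floor}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Lower bound.} By symmetry, assume $\pi_*=\pi_\aT$. Put $L=10S+1$. For
$1\le r\le L$, let gadget $r$ be a chain with $r$ edges, each of strength $c$
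under treatment and $0$ in the other arms. Then $\tau_r=\sum_{\ell=1}^rc^\ell$.
Adding unused tags if necessary, assume that there are exactly $S$. Let
$M(s,s')=\E\,\Phi(s'\mid(s,\aT),\aT,H)$, and let $\mu_\aT$ be the law of the
tag of a treated discovery. Only treated parents contribute to the table, and
\[
m_r((s,\aT),y')=\sum_{\ell=1}^r(c\pi_*)^\ell\,
(\mu_\aT M^{\ell-1})(s)\,P((s,\aT),y'),
\]
with $P$ as in the proof of Theorem~\ref{thm:lower}.

Let $\chi(z)=\prod_{j=1}^S(z-z_j)$ be the characteristic polynomial of
$c\pi_*M$. Since $M$ is stochastic, $|z_j|\le c\pi_*\le1/2$. Suppose that
$\varphi(z)=\sum_{\ell=1}^L\varphi_\ell z^{\ell-1}$ is a real polynomial
divisible by $\chi$. Set $\theta_r=\varphi_r-\varphi_{r+1}$, with
$\varphi_{L+1}=0$. Then $\sum_r\theta_rm_r=0$ by the Cayley--Hamilton theorem,
while $\langle\theta,\tau\rangle=c\varphi(c)$. Hence, for every $v$,
\begin{equation}\label{eq:phi}
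\mathcal E(v)\ge c|\varphi(c)|/\|\theta\|_1 .
\end{equation}

It remains to choose $\varphi$. Put $\chi^*(z)=\prod_j(1-z_jz)$. The roots are
closed under conjugation, so $\mathcal B=\chi/\chi^*$ is a Blaschke product.
It has modulus one on the unit circle, and
\[
|\mathcal B(c)|\ge\prod_j\frac{c-|z_j|}{1-c|z_j|}\ge\rho^S .
\]
Let $\mathcal T$ be the Taylor polynomial of $1/\chi^*$ of degree $9S$. We
have $|1/\chi^*|\le4^S$ on $|z|=3/2$. Cauchy's estimate gives, for $|z|\le1$,
\[
|\chi^*\mathcal T-1|\le(3/2)^S\cdot4^S\cdot2(2/3)^{9S}\le1/2 .
\]
Take $\varphi=\chi\mathcal T=\mathcal B\chi^*\mathcal T$. Then
$|\varphi(c)|\ge\rho^S/2$, and $|\varphi|\le3/2$ on the unit circle. By
Parseval's identity and Cauchy--Schwarz, $\|\theta\|_1\le3\sqrt L$.
Now~\eqref{eq:phi} and Proposition~\ref{prop:reduction} give
$R_n(S,1)\ge\rho^S/(CS^8)$ for all $n\ge2L(L+1)$.

\emph{Upper bound.} Let $J=S-1$. Marks take values in $\{1,\dots,J\}$, with
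$\PP(H\le j)=\lambda_j:=1-(J-j)/J^2$. A discovery takes its viewer's mark as
its tag. A share-induced view is dead if its parent is dead or belongs to
another arm. Otherwise its tag is the larger of the parent's tag and the
viewer's mark.

Fix $a\in\{\aT,\aC\}$, put $z_j=c\pi_a\lambda_j$, and let
$\mathcal B(z)=\prod_{j=1}^J(z-z_j)/(1-z_jz)$. The $z_j$ are distinct points
of $(0,c)$, and $\mathcal B(1/c)=1/\mathcal B(c)$. Partial fractions therefore
give real numbers $\kappa_j$ with
\[
E(z):=\frac{\mathcal B(c)\mathcal B(z)}{1-cz}
=\frac1{1-cz}-\sum_{j=1}^J\frac{\kappa_j}{1-z_jz}.
\]
The Taylor coefficients of $E$ are
$E_\ell=c^\ell(1-\pi_a^\ell\sum_j\kappa_j\lambda_j^\ell)$.

Estimate $\mathrm{IS}^a$ by $n^{-1}\sum_{y,y'}g(y)N(y,y')$, where
$g(s,a)=\sum_j\kappa_j\mathbf 1\{s\le j\}$ for live tags in arm $a$ and $g=0$
on all other labels. If $\gamma$ has exactly $\ell$ distinct senders, then
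\[
\E[F_\gamma(A)g_\gamma]=F_\gamma(a)\,\pi_a^\ell\sum_j\kappa_j\lambda_j^\ell
=F_\gamma(a)(1-c^{-\ell}E_\ell).
\]
Such paths have length at least $\ell$, so their total mass is at most
$nBc^\ell/(1-c)$. By Cauchy--Schwarz and Parseval's identity, the absolute
bias is at most
\[
C\sum_{\ell\ge1}|E_\ell|\le C\max_{|z|=1}|E'(z)|\le CJ\,\mathcal B(c),
\]
where we used $|\mathcal B'|\le2J/(1-c)$ on the unit circle. Since
$z_j\ge c\pi_*-1/J$, each factor of $\mathcal B(c)$ is at most $\rho+C/J$. So
$\mathcal B(c)\le C\rho^S$.

For fixed $S$ the function $g$ is bounded, and Lemma~\ref{lem:var} shows that
the variance tends to zero uniformly over networks. Subtracting the estimates
for the two arms gives $\limsup_nR_n(S,1)\le CS\rho^S$.
\end{proof}

\end{document}
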